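# Worst-case cost of block preconditioning for fully implicit Runge-Kutta and Galerkin in time with time-dependent Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for high-order implicit time integration are often assembled from solvers for smaller systems, ideally those of backward Euler. This paper determines when such a construction can be independent of the stiffness $\Lambda$, for dissipative Jacobians that vary within the time step. Algorithms are deterministic and access the Jacobians only through products and exact solves with $k\times k$ block systems, whose blocks are arbitrary complex combinations of the identity and the Jacobians.

For a fixed scheme with positive semidefinite weight matrices and a coercive time derivative, the answer depends on one integer, the *width* $w$ of the scheme. If $k\ge w$, a relative residual $\varepsilon$ costs $O(\log(1/\varepsilon))$ operations. If $k<w$, the worst-case cost is $\Theta(\Lambda\log(1/\varepsilon))$, the same order as with no preconditioner. Up to logarithmic factors, the dichotomy extends to all schemes of the same Kronecker form that are unconditionally solvable with a margin.

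Runge-Kutta methods with an invertible Butcher matrix have width one. Discontinuous and continuous Galerkin methods with $s\ge2$ unknown vectors have width $s$ when integrated exactly or over-integrated with positive weights. The lower bound therefore applies to them for every $k<s$, already for Jacobians that are quadratic in time. For Krylov-type algorithms and exact integration, we also prove that the obstruction occurs for a three-dimensional scalar advection equation with central differences, where a bounded number of solves requires $\delta t\lesssim h^{1/3}$.

## 1 Introduction

### 1.1 Fully implicit time integration

Let $M\mathbf u'=\mathcal N(\mathbf u,t)$ be a spatially discretized PDE with $N$ unknowns. Map one time step to $[0,1]$, and let $L(t)$ be $\delta t\,M^{-1}$ times the Jacobian of $\mathcal N$ along the current iterate. For the implicit methods considered here, which couple $s$ unknown vectors, a Newton step requires solving

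$$
Jx=f,\qquad J=K\otimes I-\sum_{j=1}^m B_j\otimes L_j,\qquad \sum_{j=1}^m B_j=I. \tag{1}
$$

The $s\times s$ matrices $K$ and $B_j$ depend only on the scheme, and the $N\times N$ matrices $L_j$ are values or coefficients of $L(t)$. A Runge-Kutta method with invertible Butcher matrix $A_0$ has $K=A_0^{-1}$ and $B_j=e_je_j^T$, with $L_j$ the Jacobian at stage $j$. At a fixed time step, the stiffness $\max_j\|L_j\|$ grows without bound under mesh refinement.

Southworth, Krzysik, and Pazner [17] approach (1) with the preconditioners already available for backward Euler. Using a real Schur decomposition of $K$, they approximate $J$ by a block triangular matrix. Its $2\times2$ diagonal blocks involve weighted sums of the $L_j$ and are preconditioned in turn with $N\times N$ solves. They bound the conditioning of the preconditioned Schur complements of these blocks when the off-diagonal Jacobian terms are dropped. They also propose the same algorithms for discontinuous Galerkin (DG) in time.

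This raises a basic question. Suppose that arbitrary weighted sums of Jacobians, and arbitrary smaller block systems formed from them, can be inverted exactly. For which schemes can the true system (1) then be solved with a number of operations that is independent of the stiffness?

**Remark 1 (Quadrature in time).** The DG system in [17, Remark 1] has one Jacobian per block row, as produced by an $s$-point quadrature rule. Conservation laws and dissipation inequalities for nonlinear problems often call for more accurate quadrature [3]. Extra quadrature points do not enlarge the system [2], but they do change the answer to the question above.

### 1.2 Outline

Section 2 defines the computational model and the width $w$. Section 3 gives the dichotomy for dissipative Jacobians of norm at most $\Lambda$. Under positivity and coercivity assumptions on the scheme, solves of block size $w$ remove all dependence on $\Lambda$. With any smaller block size, no deterministic black-box algorithm improves on an unpreconditioned iteration by more than a constant factor in the worst case. The lower bound, Theorem 2, is the main result.

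Section 4 computes the width of Runge-Kutta and Galerkin schemes and treats an advection equation. The two longer proofs are in the appendices. All constants may depend on the scheme, and in particular on $s$.

## 2 Background

### 2.1 Why time-dependent Jacobians and previous work

If all $L_j$ are equal, a complex Schur decomposition reduces (1) to $s$ shifted solves, so the difficulty studied here comes entirely from variation within the step. Stage-decoupled preconditioners for Runge-Kutta systems appear in [5, 14, 17, 18], among many other works. For DG in time, Smears [16] treats self-adjoint parabolic problems, Richter, Springer, and Vexler [15] approximate the Newton matrix of nonlinear parabolic problems, and Henríquez, Lee, and Rhebergen [8] treat the Stokes equations. These works construct particular solvers. They do not limit what other solvers can achieve.

Lower bounds are known when only matrix-vector products are allowed. See Nemirovsky [13] and, for randomized algorithms, Dereziński, Epperly, and Meyer [6]. Such bounds rest on the fact that a product raises the degree of a polynomial by one. Exact solves normally destroy this property. Our construction gives operators for which it survives every solve of block size less than $w$.

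The closest algebraic work is that of Klep and Volčič [12], who relate the singular sets of linear pencils to the algebras generated by their coefficients. Their results concern exact singularities and give no iteration counts.

Several ingredients are borrowed. The upper bounds use Tseng's splitting [20] and the classical coercivity of Runge-Kutta methods [7], and Section 3.3 uses a structure theorem of Volčič [22]. The lower bound uses the Amitsur-Levitzki identity [1], the factorization of Green's functions on trees [23], and a standard resisting-oracle argument [13]. The cancellation behind it was suggested by Aharonov-Bohm cages [21].

### 2.2 A framework for block solvers

Norms and adjoints refer to the $M$-inner product, and $\operatorname{Re}X=(X+X^*)/2$. A tuple of complex matrices $(L_1,\dots,L_m)$ is *admissible* if

$$
\operatorname{Re}L_j\le0,\qquad \|L_j\|\le\Lambda .
$$

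The first condition is the field-of-values assumption of [17]. Throughout, $\Lambda\ge2$ and $0<\varepsilon\le1/2$. The letters $c,C$ denote positive constants depending only on the scheme and on $k$.

A *$k$-call* chooses any $C_0,\dots,C_m\in\mathbb C^{k\times k}$ and any vector $y$, and obtains either $Py$ or $P^{-1}y$ for the pencil

$$
P=C_0\otimes I+\sum_{j=1}^m C_j\otimes L_j. \tag{2}
$$

If $P$ is singular, a solve may return any solution or report that $P$ is singular. An algorithm is deterministic, knows the scheme, $N$, $\Lambda$, $\varepsilon$ and $f$, and accesses the $L_j$ only through calls. All other computation is free.

Let $n_k(\Lambda,\varepsilon)$ be the least number of calls with which, in every dimension $N$, some algorithm guarantees

$$
\|f-Jx\|\le\varepsilon\|f\|
$$

for all $f$ and all admissible tuples. It is infinite if no number suffices.

The case $k=1$ includes backward Euler solves, complex shifts, and solves with weighted sums of Jacobians. The case $k=2$ includes exact solves with the diagonal blocks of all the linearizations in [17]. Calls may be chosen adaptively and placed inside any Krylov method. Methods that use the spatial structure of the operators, such as monolithic multigrid [11], are outside the model.

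We use two assumptions on the scheme.

**Assumption 1.** The $B_j$ are Hermitian positive semidefinite.

**Assumption 2.** $\operatorname{Re}K\ge\alpha I$ for some $\alpha>0$.

Under Assumption 1, $\sum_jB_j\otimes L_j$ is the compression of $\operatorname{diag}(I\otimes L_j)$ by the isometry $x\mapsto((B_j^{1/2}\otimes I)x)_j$. Hence its norm is at most $\max_j\|L_j\|$, and it is dissipative when the $L_j$ are.

**Definition (Width).** The width $w$ of a scheme is the size of the largest diagonal block in a finest simultaneous block triangularization of $B_1,\dots,B_m$ over $\mathbb C$.

This is well defined by the Jordan-Hölder theorem, and it does not involve $K$. Under Assumption 1, a finest form can be taken to be block diagonal in an orthonormal basis. In that case $w=1$ exactly when the $B_j$ commute.

## 3 Linear preconditioning theory

### 3.1 $k\ge w$

The upper bounds follow from writing Tseng's iteration [20] as a right preconditioner.

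**Lemma 1 (A contractive preconditioner).** Let $J=G+F$, where $\operatorname{Re}J\ge\alpha I>0$, $\operatorname{Re}G\ge0$, and $\|F\|\le\Phi$ with $\Phi>0$. Put $\gamma=2\Phi$ and $Q=(\gamma I+G)^{-1}(I-F/\gamma)$. Then

$$
\|I-JQ\|^2\le1-\Big(\frac43+\frac\Phi\alpha\Big)^{-1}.
$$

*Proof.* Given $r$, let $y=\gamma Qr$ and $r^+=r-Jy/\gamma$. Then $r-y=(Gy+Fr)/\gamma$, so $r^+-y=F(r-y)/\gamma$. Therefore

$$
\begin{aligned}
\|r\|^2-\|r^+\|^2&=\|r-y\|^2-\|r^+-y\|^2+\tfrac2\gamma\operatorname{Re}\langle Jy,y\rangle\\
&\ge\tfrac34\|r-y\|^2+\tfrac\alpha\Phi\|y\|^2 .
\end{aligned}
$$

By the triangle and Cauchy-Schwarz inequalities, the last expression is at least $(4/3+\Phi/\alpha)^{-1}\|r\|^2$. ∎

**Theorem 1 (Upper bounds).** Suppose Assumptions 1 and 2 hold. If $k\ge w$, then $n_k(\Lambda,\varepsilon)\le C\log(1/\varepsilon)$. For every $k$, products alone give $n_k(\Lambda,\varepsilon)\le C\Lambda\log(1/\varepsilon)$.

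*Proof.* Iterate $x\leftarrow x+Q(f-Jx)$ from $x=0$. A product with $J$ costs at most $sm$ calls.

For the first bound, take $G=-\sum_jB_j\otimes L_j$ and $\Phi=\|K\|$. In a basis that block diagonalizes the $B_j$, the matrix $\gamma I+G$ splits into at most $s$ pencils of size at most $w$. Each is solved by one call, after padding with an identity block. For the second bound, take $G=0$ and $\Phi=\|K\|+\Lambda$. ∎

### 3.2 $k<w$

**Theorem 2 (Lower bound below the width).** Suppose Assumption 1 holds, let $K$ be arbitrary, and let $k<w$. There are $c,\Lambda_0>0$ such that

$$
n_k(\Lambda,\varepsilon)\ge c\,\Lambda\log(1/\varepsilon)\qquad\text{for all }\Lambda\ge\Lambda_0,\quad 0<\varepsilon\le\tfrac12 .
$$

The bound holds even if the $L_j$ are required to be skew-Hermitian.

*Proof.* See Appendix A. ∎

The proof connects two states through a tree of paths, weighted by the coefficients of a polynomial that vanishes on all $k\times k$ matrices. For every pencil (2), the contributions of these paths cancel. For $J$ they do not. As a result, each solve spreads information no farther than a product does, while $J^{-1}$ spreads it over a distance of order $\Lambda$.

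Combining the two theorems gives the following.

**Corollary 1 (Dichotomy).** Under Assumptions 1 and 2 and for $\Lambda\ge\Lambda_0$,

$$
n_k(\Lambda,\varepsilon)=\begin{cases}O(\log(1/\varepsilon)),&k\ge w,\\ \Theta(\Lambda\log(1/\varepsilon)),&k<w.\end{cases}
$$

### 3.3 General unconditionally solvable schemes

At the cost of a logarithm, both assumptions can be replaced by solvability with a margin.

**Theorem 3 (General schemes).** Let $K$ and $B_j$ be arbitrary matrices with $\sum_jB_j=I$. Suppose that, for some $\alpha>0$, $J$ is nonsingular for all matrix tuples with $\operatorname{Re}L_j<\alpha I$. If $k\ge w$, then $n_k\le C\log(\Lambda/\varepsilon)$. If $k<w$ and $\Lambda$ is sufficiently large, then

$$
c\,\Lambda\log(1/\varepsilon)\le n_k\le C\Lambda\log(\Lambda/\varepsilon).
$$

*Proof.* We use [22, Theorem A]. It states that if a square linear pencil is nonsingular on all matrix tuples with $\operatorname{Im}X_j>0$, then multiplication on the left and right by constant invertible matrices $D_1,D_2$ makes it block lower triangular. The diagonal blocks have the form $H+iP_0+\sum_jP_jX_j$, with $H$ Hermitian and $P_0,\dots,P_m\ge0$.

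Apply this to $iJ$, with $X_j=i(\alpha I-L_j)$. The matrix $D_1D_2=\sum_jD_1B_jD_2$ is invertible and block triangular, so $\sum_{j\ge1}P_j>0$ in each diagonal block. A block diagonal congruence makes each of these sums the identity. Replacing $D_1$ by $(D_1D_2)^{-1}D_1=D_2^{-1}$ then leaves the diagonal blocks unchanged.

Thus a fixed similarity makes $J$ block triangular, with diagonal blocks

$$
(\alpha I+P_0-iH)\otimes I-\sum_{j\ge1}P_j\otimes L_j .
$$

These satisfy Assumptions 1 and 2, and $w$ is the largest of their widths.

For the upper bounds, use forward substitution, solving each diagonal block by Theorem 1 to relative residual $\varepsilon'\le1/2$. Each computed block has norm at most $2/\alpha$ times that of its right-hand side. All right-hand sides therefore have norm at most $(C\Lambda)^s\|f\|$, and $\varepsilon'=\varepsilon/(C'\Lambda)^s$ suffices. The lower bound is proved in Appendix A.5. ∎

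## 4 Runge-Kutta and Galerkin in time

### 4.1 Runge-Kutta methods

For $K=A_0^{-1}$ and $B_j=e_je_j^T$, the width is one. Gauss, Radau IA, and Radau IIA methods admit a positive diagonal $D$ with $\operatorname{Re}(DA_0^{-1})>0$ [7, Section IV.14]. Assumption 2 therefore holds after a diagonal similarity. By Theorem 1, their true Newton systems can be solved with $O(\log(1/\varepsilon))$ real backward Euler solves and products, however much the dissipative stage Jacobians differ.

**Remark 2 (Schur truncation can increase the width).** Consider a $2\times2$ diagonal block of the Newton-like(3) linearization in [17]. It has $B_j=q_jq_j^T$, where $q_j\in\mathbb R^2$ holds the $j$th entries of the two Schur vectors. Its width is two unless every pair $q_i,q_j$ is parallel or orthogonal. When it is two, Theorem 2 rules out solving that block with a stiffness-independent number of $1$-calls for general dissipative Jacobians, although the full Runge-Kutta system has width one.

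### 4.2 Galerkin methods

Let $\mathbb P_{s-1}$ denote the polynomials of degree less than $s$. Integrate the Jacobian term against a measure $\nu$ on $[0,1]$, which is either Lebesgue measure or a quadrature rule with positive weights.

For DG of degree $s-1$, the Newton correction is $u\in\mathbb P_{s-1}$. For the continuous Petrov-Galerkin method (CG) of degree $s$, it is $t\,u(t)$ with $u\in\mathbb P_{s-1}$. Both methods test against $\mathbb P_{s-1}$. Their time-derivative forms and effective measures are

$$
\begin{aligned}
\mathfrak a_{\rm DG}(u,v)&=\int_0^1\langle u',v\rangle\,dt+\langle u(0),v(0)\rangle,& d\sigma&=d\nu,\\
\mathfrak a_{\rm CG}(u,v)&=\int_0^1\langle(tu)',v\rangle\,dt,& d\sigma&=t\,d\nu .
\end{aligned}
$$

Assume $\sigma$ has at least $s$ support points. We call the scheme *over-integrated* if it has more than $s$, which includes exact integration. Let $\varphi=(\varphi_0,\dots,\varphi_{s-1})^T$ be the orthonormal polynomials of $\sigma$, and let $K$ represent $\mathfrak a$ in this basis. Then

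$$
J=K\otimes I-\int\varphi\varphi^T\otimes L(t)\,d\sigma(t). \tag{3}
$$

Integration by parts gives

$$
\begin{aligned}
2\operatorname{Re}\mathfrak a_{\rm DG}(u,u)&=|u(0)|^2+|u(1)|^2,\\
2\operatorname{Re}\mathfrak a_{\rm CG}(u,u)&=\int_0^1|u|^2dt+|u(1)|^2 .
\end{aligned}\tag{4}
$$

So Assumption 2 holds for CG of every degree and for DG of degree one. Write $T_r=\int t^r\varphi\varphi^Td\sigma$.

**Theorem 4 (Width of Galerkin schemes).** Let $s\ge2$ and

$$
L(t)=(1-t)^2L_1+2t(1-t)L_2+t^2L_3 .
$$

Then (3) has the form (1) and satisfies Assumption 1. Its width is $1$ if $\sigma$ has exactly $s$ support points, and $s$ if the scheme is over-integrated.

In the latter case, $n_k\ge c\Lambda\log(1/\varepsilon)$ for every $k<s$ and all sufficiently large $\Lambda$. This order is sharp for CG and for DG of degree one.

*Proof.* The three Bernstein polynomials are nonnegative and sum to one, which gives (1) and Assumption 1. The $B_j$ span the same space as $I,T_1,T_2$.

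Let $\Pi$ be the orthogonal projection onto $\mathbb P_{s-1}$ in $L^2(\sigma)$. Then $T_2-T_1^2$ is the Gram matrix of the functions $(I-\Pi)(t\varphi_i)$, all of which vanish except possibly the last. Hence

$$
T_2=T_1^2+\beta ee^T, \tag{5}
$$

where $e$ is the last coordinate vector. Here $\beta>0$ exactly when no polynomial of degree $s$ vanishes on the support of $\sigma$, that is, when the scheme is over-integrated.

If $\beta=0$, the $B_j$ commute. Suppose $\beta>0$. Since $T_1$ is tridiagonal with nonzero off-diagonal entries, $e$ is a cyclic vector for it. The matrices $T_1^iee^TT_1^j$ therefore span $\mathbb C^{s\times s}$, and $w=s$. The remaining claims follow from Theorems 1 and 2. ∎

| Scheme | Width | Worst-case number of $1$-calls |
|---|---|---|
| Gauss, Radau IA, Radau IIA | $1$ | $O(\log(1/\varepsilon))$ |
| Over-integrated CG, degree $s\ge2$ | $s$ | $\Theta(\Lambda\log(1/\varepsilon))$ |
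| Over-integrated DG, degree $1$ | $2$ | $\Theta(\Lambda\log(1/\varepsilon))$ |
| Over-integrated DG, degree $s-1\ge2$ | $s$ | $\Omega(\Lambda\log(1/\varepsilon))$ |

*Table 1: Cost of solving the true Newton system for dissipative Jacobians and large $\Lambda$. In the Galerkin rows, $L(t)$ is quadratic.*

The next result shows that the affine part of $L(t)$ can be arbitrarily stiff without causing this growth. Define

$$
\Lambda_2=\inf_{X_0,X_1}\ \sup_{0\le t\le1}\|L(t)-X_0-tX_1\|.
$$

**Theorem 5 (Nearly affine Jacobians).** Let $L(t)$ be continuous and dissipative. There is an iteration for (3), using $s$ real backward Euler solves and two products with $J$ per step, with the following costs.

1. For CG, and for DG of degree one, it needs $O((1+\Lambda_2)\log(1/\varepsilon))$ steps.
2. For DG of any degree, it needs $O(\log(1/\varepsilon))$ steps, provided that $\nu$ is exact to degree $2s-1$ and $\Lambda_2\le1/(32s^2)$.

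*Proof.* Let $T_1=\sum_ic_i\pi_i$ be the spectral decomposition, and put $G=-\sum_i\pi_i\otimes L(c_i)$. Then $\operatorname{Re}G\ge0$, and inverting $\gamma I+G$ takes $s$ backward Euler solves. The preconditioner of Lemma 1 can be written as $Q=\gamma^{-1}(I-(\gamma I+G)^{-1}J)$.

Both $-G$ and the integral in (3) depend linearly on $L$ and have norm at most $\sup_t\|L(t)\|$. They agree when $L$ is affine. Hence

$$
\|J-K\otimes I-G\|\le2\Lambda_2,
$$

and part 1 follows from Lemma 1.

For part 2, use the inner product weighted by $D=I-\tau T_1$, with $\tau=1/(2s^2)$. Since $D$ commutes with the $\pi_i$, we still have $\operatorname{Re}G\ge0$. By the exactness of $\nu$, $T_1u$ is the $L^2(0,1)$ projection of $tu$ onto $\mathbb P_{s-1}$. Expanding in Legendre polynomials gives $|(T_1u)(0)|\le s\|u\|$. Thus

$$
\begin{aligned}
\operatorname{Re}\mathfrak a_{\rm DG}(u,Du)&=\tfrac12|u(0)|^2+\tfrac{1-\tau}2|u(1)|^2+\tfrac\tau2\|u\|^2-\tau\operatorname{Re}\langle u(0),(T_1u)(0)\rangle\\
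&\ge\tfrac12(\tau-\tau^2s^2)\|u\|^2=\frac{\|u\|^2}{8s^2}.
\end{aligned}
$$

It follows that $\operatorname{Re}\langle Ju,Du\rangle\ge\|u\|^2/(16s^2)$. Lemma 1 now applies in the weighted norm, and $I/2\le D\le I$. ∎

### 4.3 Scalar advection

The operators in Theorem 2 are constructed for the purpose, but the obstruction also occurs for a fixed PDE with smooth coefficients. Consider

$$
u_t+u_{x_1}+t\,u_{x_2}+t^2u_{x_3}=g
$$

on the grid $h\mathbb Z^3$, with second-order central differences. Apply exactly integrated DG or CG on $[0,\delta t]$, where $\delta t\le1$, and set $R=\delta t^3/h$.

A pencil (2) is now any constant-coefficient $k\times k$ system that is affine in the three difference operators. Call an algorithm *Krylov-type* if it solves only with boundedly invertible pencils, and if the components of each input and of its output lie in the span of the components of $f$ and of earlier answers.

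**Theorem 6 (A time step restriction).** Let $1\le k<s$ and $0<\varepsilon\le1/4$.

1. If $R\le1/(4s^2)$, then $O(\log(1/\varepsilon))$ real backward Euler solves and products suffice.
2. If $R$ is sufficiently large, there is a right-hand side for which every Krylov-type algorithm needs at least

$$
c\,R^{\frac{2}{k(k+3)}}\log(1/\varepsilon)
$$

$k$-calls to reach relative residual $\varepsilon$.

*Proof.* The best affine approximation of $t^2$ on $[0,1]$ has error $1/8$, so $\Lambda_2\le R/8$. Part 1 follows from Theorem 5, whose proof holds for bounded operators. Part 2 is proved in Appendix B. ∎

For $k=1$, the lower bound is $c(\delta t^3/h)^{1/2}\log(1/\varepsilon)$. So $\delta t\sim h^{1/3}$ is the threshold for a bounded number of solves in this class.

## 5 Conclusions

For dissipative Jacobians and schemes that are unconditionally solvable with a margin, the width determines whether the Newton system can be reduced to smaller block systems. At or above the width, the dependence on stiffness is at most logarithmic. Below it, every deterministic black-box algorithm has a worst-case cost that is at least linear in the stiffness.

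The goal of [17], a robust solver built from backward Euler components, is thus attainable for Gauss and Radau methods. For over-integrated Galerkin methods with $s\ge2$ and general dissipative Jacobians, it is unattainable in this model, even with exact solvers for all smaller block systems.

Some questions remain open. We have no matching upper bound for over-integrated DG of degree two or more, and the exponent in Theorem 6 is not claimed to be sharp. The lower bounds do not address randomized algorithms or problems restricted to self-adjoint Jacobians.

## Appendix A: Proof of Theorem 2

We construct an example on a Hilbert space and then pass to matrices. Both appendices use the following form of the Poisson-Jensen inequality.

**Lemma 2.** Let $|z_*|<1$, and let $\omega$ be harmonic measure at $z_*$ on the unit circle. Let $\rho$ be a rational function whose poles in the closed unit disc, with multiplicity, are among points $z_1,\dots,z_r\ne z_*$ of the open disc. Then

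$$
\|\rho\|_{L^2(\omega)}\ge|\rho(z_*)|\prod_{i=1}^r\Big|\frac{z_*-z_i}{1-\bar z_iz_*}\Big|.
$$

*Proof.* Multiply $\rho$ by the Blaschke product with zeros $z_i$. The result is analytic on the closed disc, has modulus $|\rho|$ on the circle, and equals its $\omega$-mean at $z_*$. ∎

### A.1 Two vectors that no $k\times k$ pencil connects

The standard polynomial

$$
\mathrm{St}(y_1,\dots,y_{2k})=\sum_\pi\operatorname{sgn}(\pi)\,y_{\pi(1)}\cdots y_{\pi(2k)}
$$

vanishes on all $k\times k$ matrices [1]. On the matrix units $E_{11},E_{12},E_{22},\dots,E_{kk},E_{k,k+1}$, it equals $E_{1,k+1}$.

The $B_j$ have an irreducible diagonal block of size $w>k$. By Burnside's theorem, their products span the full matrix algebra on that block. By multilinearity, we can substitute nonempty words in $m$ noncommuting letters into $\mathrm{St}$ to obtain a polynomial $p_0$ with $p_0(B)\ne0$. It is homogeneous and has real coefficients.

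Let $\tilde p_0$ be $p_0$ with every word reversed, so that $\tilde p_0(B)=p_0(B)^*$. Let $p=\sum_vp_vv$ be the positive multiple of $\tilde p_0p_0$ with $\sum_vp_v^2=1$. Then $p$ is homogeneous of some degree $d\ge1$, and

$$
p\text{ vanishes on all }k\times k\text{ tuples},\qquad \operatorname{tr}p(B)>0. \tag{6}
$$

Let $\mathcal F$ be the Hilbert space with an orthonormal basis $\{e_v\}$ indexed by all words in the letters $1,\dots,m$. Let $S_j$ be the isometry $e_v\mapsto e_{jv}$ plus its adjoint. Then $S_j=S_j^*$ and $\|S_j\|\le2$. Define the orthonormal vectors

$$
a=e_\emptyset,\qquad b=\sum_vp_ve_v .
$$

We also write $a$ and $b$ for the maps $y\mapsto y\otimes a$ and $y\mapsto y\otimes b$.

**Lemma 3.** Let $P_0=C_0\otimes I+\sum_jC_j\otimes S_j$ be boundedly invertible, with square coefficients of any size. Put $Z=a^*P_0^{-1}a$. Then

$$
b^*P_0^{-1}a=p(-ZC_1,\dots,-ZC_m)\,Z. \tag{7}
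$$

If the coefficients are $k\times k$, then $b^*P_0^{-1}a=a^*P_0^{-1}b=0$.

*Proof.* Let $y=\sum_vy_v\otimes e_v$ solve $P_0y=x\otimes a$. Fix a word $jv$, and put $y'=\sum_uy_{ujv}\otimes e_u$. The equations at the words $ujv$ say precisely that

$$
P_0y'=-(C_jy_v)\otimes a .
$$

Hence $y_{jv}=-ZC_jy_v$. Since $y_\emptyset=Zx$, induction on the length of the word gives (7).

For $k\times k$ coefficients, (7) vanishes by (6). Applying this to $P_0^*$, which is a pencil of the same kind, gives $a^*P_0^{-1}b=0$. ∎

### A.2 A singularity close to the unit circle

For $z\ne0$, put $U(z)=a+zb$ and $V(z)=a^*+z^{-1}b^*$. With constants $E>2$ and $\kappa>0$ to be chosen, set $\eta=(E+2+2\kappa)/\Lambda$ and

$$
L_j^0=-\frac i\eta(EI+S_j),\qquad L_j(z)=L_j^0+\frac{i\kappa}\eta U(z)V(z).
$$

For $|z|=1$, these operators are skew-Hermitian and have norm at most $\Lambda$. Since $\sum_jB_j=I$, the operator (1) formed from the $L_j(z)$ is

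$$
J(z)=\frac i\eta\big(H_\eta-\kappa U(z)V(z)\big),\qquad H_\eta=(EI-i\eta K)\otimes I+\sum_jB_j\otimes S_j .
$$

**Lemma 4.** The constants $E,\kappa$ can be chosen so that, for all large $\Lambda$, there are $z_*\ne0$ and a unit vector $f\in\mathbb C^s\otimes\mathcal F$ with

$$
f^*J(z_*)=0,\qquad \big|\log|z_*|\big|\le C/\Lambda .
$$

*Proof.* We have $H_0\ge(E-2)I>0$. For small $\eta$, define the $s\times s$ matrix

$$
W_\eta(z)=V(z)H_\eta^{-1}U(z).
$$

On the unit circle, $W_0$ is Hermitian positive definite.

The coefficient of $z^{-1}$ in $\operatorname{tr}W_0(z)$ is $\operatorname{tr}(b^*H_0^{-1}a)$. Since $a^*H_0^{-1}a=E^{-1}(I+O(1/E))$, formula (7) shows that this coefficient equals

$$
(-1)^dE^{-d-1}\big(\operatorname{tr}p(B)+O(1/E)\big).
$$

Fix $E$ so large that it is nonzero.

By Rellich's theorem [10, Section II.6], $W_0(e^{i\theta})$ has eigenvalues and an orthonormal eigenbasis that are analytic in real $\theta$. Its trace is not constant, so some eigenvalue branch is not constant. The branches have only countably many critical values. We can therefore choose $\kappa>0$ so that $1/\kappa$ is an eigenvalue at some real $\theta_0$ and is not a critical value of any branch.

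For complex $\theta\ne\theta_0$ near $\theta_0$ and small $\eta$, it follows that

$$
\big\|(I-\kappa W_0(e^{i\theta}))^{-1}\big\|\le\frac{c_1}{|\theta-\theta_0|},\qquad \kappa\big\|W_\eta(e^{i\theta})-W_0(e^{i\theta})\big\|\le c_2\eta .
$$

On the circle $|\theta-\theta_0|=2c_1c_2\eta$, every convex combination of $I-\kappa W_0$ and $I-\kappa W_\eta$ is thus nonsingular. By the argument principle, $\det(I-\kappa W_\eta(e^{i\theta}))$ has a zero $\theta_*$ inside this circle.

Put $z_*=e^{i\theta_*}$, and choose $y\ne0$ with $y^*(I-\kappa W_\eta(z_*))=0$. Let $f^*=y^*V(z_*)H_\eta^{-1}$, which is nonzero because $V(z_*)$ is onto. Then

$$
f^*\big(H_\eta-\kappa U(z_*)V(z_*)\big)=y^*\big(I-\kappa W_\eta(z_*)\big)V(z_*)=0 .
$$

Normalizing $f$ completes the proof. ∎

### A.3 Each call raises the degree by at most one

Let $\omega$ be harmonic measure at $z_*$, for the disc or its exterior as appropriate. If $|z_*|=1$, let $\omega$ be the point mass at $z_*$. On

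$$
\mathcal H=L^2(\omega;\mathcal F)\oplus\mathcal F,
$$

let $L_j$ act as multiplication by $L_j(z)$ on the first summand and as $L_j^0$ on the second. The right-hand side is $(f,0)$, with $f$ viewed as a constant function.

Let $\mathcal V_n\subset\mathcal H$ consist of the pairs whose first entry is a Laurent polynomial $\sum_{|r|\le n}z^rx_r$, with $x_r\in\mathcal F$. The second entry is arbitrary.

**Lemma 5.** Every $k\times k$ pencil $P$ in these $L_j$ maps $\mathbb C^k\otimes\mathcal V_n$ into $\mathbb C^k\otimes\mathcal V_{n+1}$. If $P$ is boundedly invertible, so does $P^{-1}$.

*Proof.* On the second summand, $P$ is a pencil $P_0$ in the $S_j$. On the first, it is multiplication by

$$
P(z)=P_0+U(z)\widehat CV(z),\qquad \widehat C=\frac{i\kappa}\eta\sum_{j\ge1}C_j .
$$

This proves the claim for products.

If $P$ is boundedly invertible, then so is $P_0$. By Lemma 3,

$$
W:=V(z)P_0^{-1}U(z)=a^*P_0^{-1}a+b^*P_0^{-1}b
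$$

is *independent of $z$*. The matrix $I+W\widehat C$ is nonsingular. Indeed, a null vector $y\ne0$ would give the null function $P_0^{-1}U(z)\widehat Cy$ of $P$, which is nonzero because $V(z)$ maps it to $-y$. The Woodbury formula now gives

$$
P(z)^{-1}=P_0^{-1}-P_0^{-1}U(z)\widehat C(I+W\widehat C)^{-1}V(z)P_0^{-1}.
$$

This involves only the powers $z^{-1},1,z$. ∎

Let $x\in\mathbb C^s\otimes\mathcal V_n$ have first entry $x(z)$. Then $\rho(z)=f^*(f-J(z)x(z))$ is a Laurent polynomial of degree at most $n+1$, and $\rho(z_*)=1$. Apply Lemma 2 with all poles at zero, after replacing $z$ by $1/z$ if $|z_*|>1$. This gives

$$
\|(f,0)-Jx\|\ge\|\rho\|_{L^2(\omega)}\ge e^{-C(n+1)/\Lambda}. \tag{8}
$$

The same bound is immediate if $|z_*|=1$.

### A.4 Passing to matrices and arbitrary deterministic algorithms

Take $N$ large in terms of $n,k,s,m$, and consider an algorithm on $\mathbb C^N$ that makes at most $n$ calls. We answer its calls while maintaining a linear isometry $\iota$ from a subspace $Y\subset\mathbb C^N$ into $\mathcal H$. After $l$ calls, it will satisfy $\iota(Y)\subset\mathcal V_l$.

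Initially, $\iota(Y)$ is spanned by the components of $(f,0)$, and the algorithm receives their preimages as its right-hand side. Each call is handled as follows.

1. Extend $\iota$ to the components of the input. Send each new orthonormal direction to a unit vector of $0\oplus\mathcal F$ orthogonal to the current range.
2. If the call is a solve and $P$ is not boundedly invertible on $\mathbb C^k\otimes\mathcal H$, report that it is singular.
3. Otherwise, compute the answer in $\mathcal H$. Extend $\iota$, using unused directions of $\mathbb C^N$, so that its range contains the components of the answer. Return their preimages.

Lemma 5 preserves the stated inclusion. At the end, extend $\iota$ to the components of the output $x$ as in step 1, so that $\iota x\in\mathbb C^s\otimes\mathcal V_n$. Then enlarge its range to contain every $L_j\iota x_i$.

Define $\widetilde L_j=\iota^*L_j\iota$ on $Y$. These matrices are skew-Hermitian with norm at most $\Lambda$. Every returned vector satisfies the required equation with $\widetilde L_j$ in place of $L_j$. The residual of $x$ has the same norm as that of $\iota x$.

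It remains to justify the reports in step 2. For such a pencil, either $P$ or $P^*$ has a sequence of unit approximate null vectors. For each of these vectors, compress the $L_j$ to a $k$-dimensional space containing its components. This gives admissible skew-Hermitian $k\times k$ tuples on which the smallest singular value of the pencil tends to zero. By compactness, the pencil is singular on some such tuple.

Place one such tuple for each report as a direct summand in $Y^\perp$, and set $\widetilde L_j=0$ on the rest of $\mathbb C^N$. All answers are now valid for an admissible skew-Hermitian matrix tuple. By (8), success requires

$$
n+1\ge C^{-1}\Lambda\log(1/\varepsilon).
$$

For large $\Lambda$ and $\varepsilon\le1/2$, this proves Theorem 2. ∎

### A.5 The lower bound in Theorem 3

Use the block triangular form from Section 3.3. Choose $p,E,\kappa,z_*$ as above for a diagonal block of width greater than $k$.

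For small $\eta$, the full operator $H_\eta$ is block triangular with invertible diagonal blocks. The full matrix $W_\eta(z)$ is therefore block triangular as well, and $I-\kappa W_\eta(z_*)$ is singular. This singularity is invariant under similarity, so the last step of Lemma 4 produces $f$ in the original basis. Sections A.3 and A.4 do not use Assumption 1 and apply unchanged. ∎

## Appendix B: Proof of Theorem 6, part 2

The Fourier symbol of (3) is

$$
J(\xi)=K+i(\xi_0I+\xi_1T_1+\xi_2T_2),\qquad \xi_j=\delta t^{\,j+1}h^{-1}\sin\theta_{j+1}.
$$

Since $\delta t\le1$, the range of $\xi$ contains the cube $[-R,R]^3$.

The symbol is nonsingular for real $\xi$. For CG, this follows from (4). For DG, (4) shows that a null polynomial $u$ has $u(0)=0$. Write $u=tv$ and test with $v$. This gives $\operatorname{Re}\mathfrak a_{\rm CG}(v,v)=0$, so $v=0$.

### B.1 The characteristic polynomial is irreducible

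**Lemma 6.** The polynomial $\chi(\xi)=\det(\xi_0I+\xi_1T_1+\xi_2T_2)$ is irreducible over $\mathbb C$.

*Proof.* Here $d\sigma=t^\zeta dt$, with $\zeta=0$ for DG and $\zeta=1$ for CG. Let $\pi_n$ be the monic orthogonal polynomials, and put $F=\pi_{s+1}/\pi_s$. We have

$$
\det(xI-T_1)=\pi_s(x),\qquad F(x)=x-\text{const}-\beta\,e^T(xI-T_1)^{-1}e .
$$

By (5), the rank-one determinant formula, and the resolvent identity,

$$
\chi(xy,-x-y,1)=\pi_s(x)\pi_s(y)\,\frac{F(x)-F(y)}{x-y}. \tag{9}
$$

The differentiation formulas for Jacobi polynomials [19, (4.5.7)] read, on $[0,1]$,

$$
\begin{aligned}
t(1-t)\pi_{s+1}'&=(\text{const}-(s+1)t)\,\pi_{s+1}+\text{const}\cdot\pi_s,\\
t(1-t)\pi_s'&=(\text{const}+(s+1+\zeta)t)\,\pi_s+\text{const}\cdot\pi_{s+1}.
\end{aligned}
$$

Hence, for some constants $b_0,b_1,b_2$,

$$
t(1-t)F'=b_0+\big(b_1-(2s+2+\zeta)t\big)F+b_2F^2. \tag{10}
$$

All zeros and poles of $F$, including the pole at infinity, are simple. At a critical point $t_0$, the value $F(t_0)$ is therefore finite and nonzero, and (10) determines $t_0$ from it. Differentiating (10) also shows that $F''(t_0)\ne0$.

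Thus the monodromy of $F$ around each critical value is a transposition. A transitive group generated by transpositions is the full symmetric group, so this is the Galois group of $F(x)=u$ over $\mathbb C(u)$. The stabilizer of one root $y$ acts transitively on the other $s$ roots. Consequently, (9) is irreducible of degree $s$ in $\mathbb C(y)[x]$.

A factorization of $\chi$ into degrees $r$ and $s-r$ would factor (9) into polynomials of $x$-degree at most $r$ and $s-r$. Both degrees would be attained, since they sum to $s$. Hence $r\in\{0,s\}$. ∎

### B.2 Curves of low degree stay away from a characteristic branch

The matrix $T_1$ has simple eigenvalues. For small $y$ and $\eta$, there is therefore an analytic function $x_\eta(y)$ such that

$$
x_\eta(y)I+T_1+yT_2-i\eta K
$$

is singular, with a continuous unit left null vector $\ell_\eta(y)$. For small real $y$, the number $x_0(y)$ is real and lies in $[-2,2]$.

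Put $d=k(k+3)/2\ge2$. The $d+1$ functions $x_0(y)^iy^j$ with $i+j\le k$ are linearly independent. Otherwise, a nonzero polynomial of degree at most $k<s$ would share infinitely many zeros with $\chi(x,1,y)$, contrary to Lemma 6. Since these functions are analytic, their Wronskian is nonzero at some small real $y_0$.

For a polynomial $q(x,y)$ of degree at most $k$ with unit coefficient vector, put $\psi(y)=q(x_\eta(y),y)$. By continuity, there is an interval $\mathcal I$ around $y_0$ with the following property, uniformly in $q$ and small $\eta$. For some $r\le d$, the real or imaginary part of $\psi^{(r)}$ has modulus at least $c$ throughout $\mathcal I$.

The one-dimensional sublevel estimate [4] states that a real function with $|\phi^{(r)}|\ge c$ on an interval, $r\ge1$, satisfies $|\{|\phi|\le u\}|\le C_r(u/c)^{1/r}$. For $r=0$, the sublevel set is empty when $u<c$. Since $\mathcal I$ is bounded, we obtain

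$$
|\{y\in\mathcal I:|\psi(y)|\le u\}|\le Cu^{1/d}\qquad(u>0).
$$

Integrating the distribution function gives, for each fixed $C'>0$,

$$
\int_{\mathcal I}\log\Big(1+\frac{C'}{R|\psi(y)|}\Big)dy\le CR^{-1/d}\int_0^\infty(e^v-1)^{-1/d}dv\le CR^{-1/d}. \tag{11}
$$

Let $f_0=\ell_0(y_0)$. After shrinking $\mathcal I$, we may also assume that $|\ell_\eta(y)^*f_0|\ge1/2$ for $y\in\mathcal I$ and small $\eta$.

### B.3 The right-hand side

Use the coordinates

$$
\xi_1=1/\eta\in[R/8,R/4],\qquad \xi_2=y\xi_1\quad(y\in\mathcal I),\qquad \xi_0=\tfrac R2(z+z^{-1})\quad(|z|=1).
$$

For fixed $(\xi_1,y)$, the symbol is singular at $\xi_0=\xi_1x_\eta(y)$. This number is not real, and it lies within $O(1)$ of $[-R/2,R/2]$. Its preimage $z_*$ in the open unit disc therefore satisfies $1-|z_*|\le C/R$.

Choose $(\xi_1,y)$ uniformly, and then choose $z$ by harmonic measure $\omega$ at $z_*$. The resulting law $\mu$ of $\xi$ is absolutely continuous and supported in $[-R,R]^3$. Pull its density back to $\theta\in[-\pi/2,\pi/2]^3$ and take the square root. This defines, by its Fourier transform, a unit grid function $g_0$ whose spectral measure is $\mu$. Set $f=f_0\otimes g_0$.

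### B.4 The residual

By Cramer's rule and induction, the output after $n$ calls is a Fourier multiplier $u(\xi)$ applied to $g_0$, of the form

$$
u(\xi)=\frac{\text{a vector polynomial of degree at most }kn}{q_1(\xi)\cdots q_n(\xi)} .
$$

Each $q_l$ has degree at most $k$ and has no zeros on the cube. For a product call, $q_l=1$.

Fix $\xi_1$. Normalize $q_l(\xi_1x,\xi_1,\xi_1y)$ to have unit coefficient vector, and let $\psi_l(y)$ be its value at $x=x_\eta(y)$. For almost every $y$, no $\psi_l(y)$ vanishes. For such a $y$, consider the rational function

$$
\rho(z)=\ell_\eta(y)^*\big(f_0-J(\xi)u(\xi)\big).
$$

It satisfies $|\rho(z_*)|\ge1/2$. Its poles in the closed disc are a pole at zero of order at most $kn+1$, and at most $k$ interior poles from each $q_l$.

A pole $z'$ arising from $q_l$ satisfies

$$
|\psi_l(y)|\le C|z_*-z'|.
$$

Indeed, the normalized polynomial is uniformly Lipschitz as a function of $z$ on $|z-z_*|\le1/4$. If $z'$ lies outside that disc, the inequality follows from the boundedness of $\psi_l$.

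Since $|1-\bar z'z_*|\le1-|z_*|^2+|z_*-z'|$, Lemma 2 gives $\|\rho\|_{L^2(\omega)}\ge\frac12e^{-\Gamma}$, where

$$
\Gamma=\frac{C(n+1)}R+k\sum_{l=1}^n\log\Big(1+\frac C{R|\psi_l(y)|}\Big).
$$

By (11), the mean of $\Gamma$ over $(\xi_1,y)$ is at most $C(n+1)R^{-1/d}$. The squared residual norm is at least the mean of $\|\rho\|_{L^2(\omega)}^2$. Jensen's inequality therefore bounds the residual norm below by

$$
\tfrac12\exp\big(-C(n+1)R^{-1/d}\big).
$$

For $\varepsilon\le1/4$ and large $R$, reaching residual $\varepsilon$ thus requires $n\ge cR^{1/d}\log(1/\varepsilon)$. ∎
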